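# A SHORT PROOF FOR THE SELECTION OF TRACKING PORTFOLIOS BY A GENERALIZED INFORMATION CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A tracking portfolio can be chosen from a fixed list of stocks by minimizing the Extended Generalized Information Criterion (EGIC). Zhang, Niu and Ang (2003) stated that, for short-memory stationary Gaussian errors and a suitably diverging penalty, this rule is asymptotically loss efficient, and is consistent if a correct model exists. In this paper, we give a short proof based on one deterministic inequality and Markov's inequality. It uses only second moments of the errors. The original statement assumes a consistent covariance estimator without naming the mode of convergence. With consistency in relative error, we prove the theorem as stated. With consistency in operator norm, we prove it outside one degenerate case, which requires a zero of the spectral density, and we show that in that case it is false.

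*Key words and phrases:* Asymptotic loss efficiency, consistency, constrained linear models, oracle inequality, stationary processes.

## 1. Introduction

An investor who wants to reproduce the return of an index, or of a single firm, must decide which stocks to hold. Portfolio weights add up to one, so each candidate set of stocks defines a linear regression with one constraint, and the decision is a problem of model selection. Two properties are commonly asked of a selection rule. Its loss should be asymptotically as small as that of the best candidate, and it should find the best candidate when some model is correct.

For unconstrained regression, consistency of criteria with a diverging penalty was studied by Nishii (1984), Rao and Wu (1989) and Pötscher (1989). Shao (1997), building on Li (1987), treated both properties for independent errors. Zhang, Niu and Ang (2003), hereafter ZNA, introduced EGIC for constrained models with stationary Gaussian errors, and their main result (ZNA, Theorem 3.2) asserts both properties for it. Xie and Du (2014) considered a related criterion for model averaging. The proof in ZNA follows Li and Shao. It expands the criterion around the loss of each model and controls the remainders through four uniform limits. These rest on two matrix lemmas and on the variance of a Gaussian quadratic form.

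A second line of work, represented by Birgé and Massart (2001), starts from the inequality that defines the selected model and applies concentration bounds. Caron, Dedecker and Michel (2020) did this for dependent Gaussian errors, and Zhang, Liu and Yang (2026) for independent sub-Weibull errors. Their oracle inequalities allow large collections of models. However, the leading constants exceed one, so they do not give a loss ratio tending to one.

In this paper, we observe that no expansion or concentration bound is needed when the number of stocks is fixed. Any two fitted portfolios differ by a vector in one subspace of bounded dimension, so the noise enters their comparison only through its projection on that subspace. This gives a deterministic bound, with leading constant one, on the *square root* of the loss. The bound settles the case of no correct model and, in the other case, excludes all incorrect models at once. Markov's inequality then excludes the correct models that are too large.

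The ingredients are classical. Bounding the noise term by a projection is the textbook analysis of least squares (see, e.g., Rigollet and Hütter (2023, Chap. 2)), and comparing each correct model with the smallest one goes back at least to Nishii (1984). Our contribution is their combination into a short proof, together with a correction to the statement. ZNA do not say in what sense their $\tau\times\tau$ covariance estimator is consistent. Their theorem holds as stated for consistency in relative error. For consistency in operator norm, it holds exactly when the limits of certain traces are distinct, so no proof can cover the remaining case.

The paper is arranged as follows. Section 2 describes the model, and Section 3 states the main results. Section 4 treats the degenerate case, and Section 5 contains a short discussion. All proofs are in the Appendix.

## 2. Statistical Model

The returns of the target over $\tau$ periods form the vector $y=\mu+e$, where $\mu=E(y)$ and $e=(e_1,\ldots,e_\tau)'$. The process $\{e_t\}$ is weakly stationary with mean zero and autocovariances $\gamma_j$, and
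$$
0<\Upsilon\equiv\gamma_0+2\sum_{j=1}^{\infty}|\gamma_j|<\infty. \tag{2.1}
$$
Let $\Psi$ be the covariance matrix of $e$. It is positive definite, as is every autocovariance matrix of a stationary process with $\gamma_0>0$ and $\gamma_j\to0$ (Brockwell and Davis (1991, Prop. 5.1.1)). The trivial case $\Upsilon=0$ is covered in Remark 3.2. We suppress the subscript $\tau$ throughout, and all limits are taken as $\tau\to\infty$.

The returns of $m$ stocks are the columns of a nonrandom matrix $X=(x_1,\ldots,x_m)$ of rank $m$, where $m$ is fixed. Let $V$ be the set of nonempty subsets of $\{1,\ldots,m\}$. For $v\in V$, let $X(v)$ consist of the columns indexed by $v$, and let $H(v)$ be the orthogonal projection onto
$$
S(v)=\{X(v)b:\ l'b=0\},
$$
where $l$ denotes a vector of ones. For any $j\in v$, the returns of the portfolios built from $v$ form the affine space $x_j+S(v)$. The constrained least squares fit is therefore $\hat\mu(v)=x_j+H(v)(y-x_j)$. This is the fit in ZNA's equation (2.7), and $H(v)$ is their hat matrix. Subtracting $\mu$ gives
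$$
\hat\mu(v)-\mu=H(v)e+d(v),\qquad d(v)=(I-H(v))(x_j-\mu), \tag{2.2}
$$
where $d(v)$ is nonrandom and orthogonal to $H(v)e$. The loss and the risk are
$$
L(v)=\frac{\|\hat\mu(v)-\mu\|^2}{\tau},\qquad R(v)=E(L(v)).
$$

A model $v$ is *correct* if there is a $\beta(v)$ with $l'\beta(v)=1$ such that $\mu=X(v)\beta(v)$ for all $\tau$. In that case $d(v)=0$. Let $V^c$ be the set of correct models, and suppose for the moment that it is nonempty. Since $X$ has rank $m$, the equation $\mu=X\beta$ has a unique solution. If $v_0$ is the support of this solution, the correct models are exactly the supersets of $v_0$. For each correct $v\ne v_0$ we have $S(v_0)\subsetneq S(v)$, so
$$
D(v)=H(v)-H(v_0)
$$
is a nonzero orthogonal projection and $\mathrm{tr}(\Psi D(v))>0$.

## 3. EGIC and its Asymptotic Properties

Given an estimator $\hat\Psi$ of $\Psi$ and a positive sequence $\lambda=\lambda_\tau$, EGIC selects a minimizer $\check v$ of
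$$
\Phi(v)=\frac{\|y-\hat\mu(v)\|^2+\lambda\,\mathrm{tr}(\hat\Psi H(v))}{\tau},\qquad v\in V.
$$
Let $v^L$ be a minimizer of $L(v)$, with ties resolved in favor of fewer stocks. We call $\check v$ *consistent* if $P\{\check v=v^L\}\to1$. We call it *asymptotically loss efficient* if $L(\check v)/L(v^L)\overset{p}{\to}1$, with $0/0$ read as $1$.

The proof rests on the following inequality for the root loss $\ell(v)=\|\hat\mu(v)-\mu\|=\sqrt{\tau L(v)}$.

**Lemma 3.1.** *Let $Z=\|H(\{1,\ldots,m\})e\|$, and let $K$ be the difference between the largest and the smallest of the penalties $\lambda\,\mathrm{tr}(\hat\Psi H(v))$, $v\in V$. Then, for every realization of the data and every $v\in V$,*
$$
\ell(\check v)\le \ell(v)+2Z+\sqrt K .
$$

**Theorem 3.1.** *Assume that $\{e_t\}$ is weakly stationary with mean zero and satisfies (2.1), and that*
$$
\lambda\to\infty,\qquad \frac{\lambda}{\tau R(v)}\to0\quad\text{for all } v\in V-V^c. \tag{3.1}
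$$
*Assume further that*
$$
\mathrm{tr}(\hat\Psi H(v))=O_p(1)\quad\text{for all } v\in V, \tag{3.2}
$$
*and, if $V^c$ is nonempty, that*
$$
\frac{\lambda\,\mathrm{tr}(\hat\Psi D(v))}{\mathrm{tr}(\Psi D(v))}\overset{p}{\to}\infty\quad\text{for all } v\in V^c-\{v_0\}. \tag{3.3}
$$
*Then $\check v$ is asymptotically loss efficient. If $V^c$ is nonempty, then $P\{\check v=v^L=v_0\}\to1$, so $\check v$ is also consistent.*

In place of (3.2) and (3.3), ZNA assume that $\hat\Psi$ is a consistent estimator of $\Psi$. Since the dimension of $\Psi$ grows, this needs a definition. We say that $\hat\Psi$ is *relatively consistent* if
$$
\delta\equiv\sup_{u\ne0}\left|\frac{u'\hat\Psi u}{u'\Psi u}-1\right|\overset{p}{\to}0,
$$
and *norm consistent* if $\|\hat\Psi-\Psi\|\overset{p}{\to}0$ in operator norm. The other assumptions of their theorem are as follows.

**Condition A.** The process $\{e_t\}$ is stationary and Gaussian with mean zero and satisfies (2.1). The sequence $\lambda$ satisfies (3.1) and $\lambda/\tau\to0$. For each $v\in V^c$, $\mathrm{tr}(\Psi H(v))$ converges to a finite limit $c(v)$.

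Under Condition A, $c(v)\ge c(v_0)$ for every correct $v$. We call the problem *degenerate* if equality holds for some correct $v\ne v_0$.

**Corollary 3.1 (the theorem of ZNA).** *Assume Condition A, and assume that either*

*(a) $\hat\Psi$ is relatively consistent, or*

*(b) $\hat\Psi$ is norm consistent and the problem is not degenerate.*

*Then $\check v$ is asymptotically loss efficient, and it is consistent if $V^c$ is nonempty.*

**Remark 3.1.** In (b), norm consistency can be weakened to $\mathrm{tr}((\hat\Psi-\Psi)H(v))\overset{p}{\to}0$ for all $v\in V$. The problem is never degenerate when $V^c$ is empty. Nor is it degenerate when the spectral density $f$ of $\{e_t\}$ has no zero. Indeed, $f$ is continuous by (2.1), and
$$
u'\Psi u=\int_{-\pi}^{\pi}\Big|\sum_t u_t\exp(it\omega)\Big|^2f(\omega)\,d\omega\ge2\pi\|u\|^2\min f,
$$
so that $c(v)-c(v_0)\ge2\pi\min f>0$ for correct $v\neq v_0$. This covers independent errors and stationary invertible ARMA errors.

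**Remark 3.2.** Two conventions above cost no generality. For Gaussian errors, (A.4) below shows that no other correct model ties with $v_0$ in loss, almost surely, so the rule for ties does not matter. If $\Upsilon=0$, then $e=0$ and every correct model has zero loss. The proof up to (A.4) still applies under (3.1) and (3.2). It gives loss efficiency and, if $V^c$ is nonempty, shows that $\check v$ is correct with probability tending to one.

**Remark 3.3.** Theorem 3.1 does not require normality, convergence of the traces, or $\lambda/\tau\to0$. For example, suppose that the errors are uncorrelated with variance $\sigma^2>0$, and that $\hat\Psi=\hat\sigma^2I$ with $\hat\sigma^2\overset{p}{\to}\sigma^2$. Then (3.2) holds and the ratio in (3.3) is $\lambda\hat\sigma^2/\sigma^2$, so (3.1) suffices. This includes weakly stationary GARCH errors, which ZNA (Remark 3.4) had to exclude.

## 4. The Degenerate Case

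The last step of ZNA's proof asserts that the penalty and the loss have asymptotically the same minimizer over $V^c$. In a degenerate problem, two penalties can differ by less than the error made in estimating them, and this step can fail. The next result shows that the restriction in Corollary 3.1(b) is unavoidable, and that (3.3) cannot in general be weakened.

**Theorem 4.1.** *Assume Condition A, and let $V^c$ be nonempty.*

*(i) Suppose that $c(v)=c(v_0)$ for some correct $v\ne v_0$. If $\hat\Psi$ is norm consistent, then so is $\tilde\Psi=(I-D(v))\hat\Psi(I-D(v))$, and EGIC computed with $\tilde\Psi$ satisfies $P\{\check v=v^L\}\to0$.*

*(ii) If $\hat\Psi$ is nonrandom or independent of $e$, and $\check v$ is consistent, then (3.3) holds.*

Thus, under Condition A, the conclusion of ZNA holds for all norm consistent estimators if and only if the problem is not degenerate. The failure also occurs for an ordinary estimator computed from the residuals of the full model.

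**Example 4.1.** Let $e_t=a_t-a_{t-1}$, where the $a_t$ are independent $N(0,1)$. Take $m=2$, $x_{1t}=(-1)^t$, $x_2=x_1+l$ and $\mu=x_1$, and let $\lambda\to\infty$ with $\lambda/\tau\to0$. Let $\hat\Psi$ be the symmetric tridiagonal Toeplitz matrix formed from the sample autocovariances $\hat\gamma_0,\hat\gamma_1$ of the residuals of the model $\{1,2\}$. Then Condition A holds and $\hat\Psi$ is norm consistent, but
$$
\liminf P\{L(\check v)>0=L(v^L)\}\ge\tfrac12 .
$$
Hence $\check v$ is neither consistent nor asymptotically loss efficient.

**Remark 4.1.** Entrywise consistency of $\hat\Psi$ is insufficient even for independent $N(0,1)$ errors. With the design of Example 4.1, each entry of $\hat\Psi=I-ll'/\tau$ is within $1/\tau$ of the corresponding entry of $\Psi=I$. Yet the model $\{1,2\}$ receives no penalty, and it is almost surely preferred to $v_0=\{1\}$.

## 5. Discussion

The argument separates two tasks of the penalty. To exclude incorrect models, the penalty only has to be small relative to their total squared loss $\tau L(v)$, and the accuracy of $\hat\Psi$ is irrelevant. To exclude redundant stocks, it has to dominate the noise variance in the directions that those stocks add. Only the second task needs (3.3). Like ZNA, we have kept $m$ fixed and $X$ nonrandom. Lemma 3.1 holds for every $m$, but $Z$ increases with the list of stocks, and for long lists the concentration methods cited in Section 1 are more suitable.

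## Appendix. Proofs of the Main Results

**Proof of Lemma 3.1.** Put $a=\hat\mu(\check v)-\mu$ and $b=\hat\mu(v)-\mu$. From $\Phi(\check v)\le\Phi(v)$ we get $\|e-a\|^2\le\|e-b\|^2+K$. The weights of both fitted portfolios sum to one, so $a-b\in S(\{1,\ldots,m\})$ and $e'(a-b)\le Z\|a-b\|$. Hence
$$
\|a\|^2-\|b\|^2\le 2e'(a-b)+K\le 2Z(\|a\|+\|b\|)+K .
$$
Equivalently, $(\|a\|-Z)^2\le(\|b\|+Z)^2+K$. Taking square roots gives the result. ∎

**Proof of Theorem 3.1.** No eigenvalue of $\Psi$ exceeds its largest absolute row sum, which is at most $\Upsilon$. Therefore
$$
E\|H(v)e\|^2=\mathrm{tr}(\Psi H(v))\le m\Upsilon\quad\text{for all } v\in V. \tag{A.1}
$$
Thus $Z=O_p(1)$ by Markov's inequality, while $K=O_p(\lambda)$ by (3.2). Lemma 3.1 gives
$$
\ell(v^L)\le\ell(\check v)\le\ell(v^L)+O_p(\sqrt\lambda). \tag{A.2}
$$
By (2.2), $\ell(v)^2=\|d(v)\|^2+\|H(v)e\|^2$. Taking expectations and using (A.1), we find $\ell(v)^2\ge\|d(v)\|^2\ge\tau R(v)-m\Upsilon$. Since $V$ is finite, (3.1) yields
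$$
\min_{v\in V-V^c}\ell(v)/\sqrt\lambda\to\infty . \tag{A.3}
$$

If $V^c$ is empty, divide (A.2) by $\ell(v^L)$ and use (A.3). This proves loss efficiency.

If $V^c$ is nonempty, then $\ell(v^L)\le\ell(v_0)=\|H(v_0)e\|=O_p(1)$. By (A.2), both $\ell(v^L)$ and $\ell(\check v)$ are $O_p(\sqrt\lambda)$. By (A.3), both $v^L$ and $\check v$ are then correct with probability tending to one.

A correct model has $\hat\mu(v)=\mu+H(v)e$, so $\tau L(v)=e'H(v)e$ and $\|y-\hat\mu(v)\|^2=\|e\|^2-e'H(v)e$. Hence, for each correct $v\ne v_0$,
$$
\tau\{L(v)-L(v_0)\}=e'D(v)e\ge0, \tag{A.4}
$$
$$
\tau\{\Phi(v)-\Phi(v_0)\}=\lambda\,\mathrm{tr}(\hat\Psi D(v))-e'D(v)e . \tag{A.5}
$$
By (A.4), $v^L=v_0$ whenever $v^L$ is correct. Now divide the right side of (A.5) by $\mathrm{tr}(\Psi D(v))$. The first term tends to infinity in probability by (3.3). The term subtracted from it is nonnegative with mean one, and so is $O_p(1)$. Thus $P\{\Phi(v)>\Phi(v_0)\}\to1$ for each of these finitely many $v$. It follows that $P\{\check v=v^L=v_0\}\to1$, which gives both consistency and loss efficiency. ∎

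**Proof of Corollary 3.1.** We check (3.2) and (3.3). If $Q$ is an orthogonal projection, then $\mathrm{tr}(MQ)=\sum u'Mu$, summed over an orthonormal basis of the range of $Q$.

Under (a), this gives $|\mathrm{tr}((\hat\Psi-\Psi)Q)|\le\delta\,\mathrm{tr}(\Psi Q)$. Taking $Q=H(v)$ and using (A.1) gives (3.2). Taking $Q=D(v)$ gives (3.3).

Under (b), it gives $|\mathrm{tr}((\hat\Psi-\Psi)H(v))|\le m\|\hat\Psi-\Psi\|\overset{p}{\to}0$. Then (3.2) follows from (A.1). Also, $\mathrm{tr}(\hat\Psi D(v))$ and $\mathrm{tr}(\Psi D(v))$ both tend in probability to $c(v)-c(v_0)>0$, which gives (3.3). ∎

**Proof of Theorem 4.1.** The model $v^L$ does not depend on $\hat\Psi$, so Theorem 3.1 with $\hat\Psi=\Psi$ shows that $P\{v^L=v_0\}\to1$. Write $D=D(v)$.

(i) We have
$$
\tilde\Psi-\Psi=(I-D)(\hat\Psi-\Psi)(I-D)-D\Psi-(I-D)\Psi D,
$$
so $\|\tilde\Psi-\Psi\|\le\|\hat\Psi-\Psi\|+2\|\Psi D\|$. Moreover,
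$$
\|\Psi D\|^2\le\mathrm{tr}(D\Psi^2D)\le\Upsilon\,\mathrm{tr}(\Psi D)\to0 .
$$
Hence $\tilde\Psi$ is norm consistent. But $\mathrm{tr}(\tilde\Psi D)=0$, and $e'De>0$ almost surely. By (A.5), $\Phi(v)<\Phi(v_0)$, and so $\check v\ne v_0$, almost surely.

(ii) Fix a correct $v\ne v_0$ and $M>0$, and let $T$ be the ratio in (3.3). Some member $u$ of an orthonormal basis of the range of $D$ satisfies $u'\Psi u\ge\mathrm{tr}(\Psi D)/m$. Then
$$
e'De\ge(u'e)^2\ge\xi^2\,\mathrm{tr}(\Psi D)/m,
$$
where $\xi=u'e/\sqrt{u'\Psi u}$ is $N(0,1)$ and independent of $T$. By (A.5), $\Phi(v)<\Phi(v_0)$ when $T\le M$ and $\xi^2>mM$. Therefore
$$
P\{T\le M\}\,P\{\xi^2>mM\}\le P\{\check v\ne v_0\}\to0 .
$$
The second factor is a positive constant, so $P\{T\le M\}\to0$. ∎

**Proof of the claims in Example 4.1.** Here $v_0=\{1\}$, $H(v_0)=0$ and $D=H(\{1,2\})=ll'/\tau$. The only incorrect model is $\{2\}$, and $L(\{2\})=R(\{2\})=1$. Also $\mathrm{tr}(\Psi D)=\mathrm{Var}(a_\tau-a_0)/\tau=2/\tau\to0$. Thus Condition A holds.

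The residuals of the full model are $e_t-\bar e$, where $\bar e=(a_\tau-a_0)/\tau=O_p(1/\tau)$. Hence, for $j=0,1$,
$$
\hat\gamma_j=\frac1\tau\sum_{t=1}^{\tau-j}(e_t-\bar e)(e_{t+j}-\bar e)=\frac1\tau\sum_{t=1}^{\tau}e_te_{t+j}+O_p(1/\tau).
$$
Since $\Psi$ is tridiagonal with $\gamma_0=2$ and $\gamma_1=-1$, the law of large numbers gives
$$
\|\hat\Psi-\Psi\|\le|\hat\gamma_0-2|+2|\hat\gamma_1+1|\overset{p}{\to}0 .
$$
The identity $e_t^2+2e_te_{t+1}=2a_{t+1}e_t-(a_t^2-a_{t-1}^2)$ gives
$$
\mathrm{tr}(\hat\Psi D)=\hat\gamma_0+2(1-1/\tau)\hat\gamma_1=\frac2\tau\sum_{t=1}^{\tau}a_{t+1}e_t+O_p(1/\tau).
$$
The summands are strictly stationary, 2-dependent and uncorrelated, with mean zero and variance 2. By the central limit theorem for finitely dependent sequences (Brockwell and Davis (1991, Theorem 6.4.2)), $\sqrt\tau\,\mathrm{tr}(\hat\Psi D)$ converges in distribution to $N(0,8)$. The trace is therefore negative with probability tending to $1/2$, and on that event $\check v\ne\{1\}$ by (A.5). Finally, $L(\{1\})=0$, whereas $L(\{2\})=1$ and $L(\{1,2\})=\bar e^{\,2}>0$ almost surely. ∎
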